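\documentclass[oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rem*}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The resolution limit of windowed periodograms for cyclic arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lee and Negahban showed that the frequencies of a cyclic Poisson arrival rate can be read off the peaks of a Hann-windowed periodogram when they are $4/T$ apart and their amplitudes have dynamic range below 14.5. We study how far these two numbers can be pushed. With the sine window, the same peak search recovers any number of frequencies of nearly equal amplitude at every gap $g/T$ with $g>2$. For $g<2$ no estimator can locate them to within $\mathcal{O}(1/T)$, even if the amplitudes are equal and known. Periodogram peaks therefore attain the information-theoretic resolution limit.

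We also optimize, over all windows, the dynamic range that thresholding can tolerate. Near the resolution limit it exceeds one by an amount of exact order $g-2$. For large $g$ it is asymptotic to $\kappa e^{\pi g/2}$, where $\kappa\approx0.055$ is given by the entropy of a harmonic measure.
\end{abstract}

\maketitle

\section{Introduction}

Arrivals to a service system often follow several cycles at once, and the lengths of these cycles must be learned from data. Suppose that we observe on $[0,T]$ a nonhomogeneous Poisson process $N(t)$ with rate
\begin{equation}\label{eq:rate}
\lambda(t)=c_0+\sum_{k=1}^{p}c_ke^{2\pi i\nu_kt}.
\end{equation}
The terms come in conjugate pairs. The number $p\geq2$, the nonzero frequencies $\nu_k\in[-B,B]$ and the coefficients are unknown. We put $\nu_0=0$, $\Lambda(t)=\int_0^t\lambda$ and $\bar\Lambda_T=\Lambda(T)/T$. Throughout we use the rescaled time $s=t/T-1/2$ and the rescaled frequency $x=T\nu$, and write $e(x)=e^{2\pi ix}$.

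Chen, Lee and Negahban \cite{CLN} estimate the frequencies by the peak search in Algorithm \ref{alg}. Using the Hann window, they prove that it succeeds when the frequency gap is at least $4/T$, the dynamic range $\max|c_k|/\min|c_k|$ is below 14.5, and the amplitudes exceed a multiple of $(\bar\Lambda_T\log T/T)^{1/2}$. As in their experiments, we centre the periodogram and leave $c_0$ out of the dynamic range.

\begin{algorithm}
\caption{The peak search of \cite{CLN}, with a centred periodogram\label{alg}}
\begin{description}
\item[1] Given a window $w$ on $[-\frac12,\frac12]$ with $\int w=1$, compute $\hat c_0=\frac1T\int_0^Tw(s)\,dN(t)$ and
\[
H(x)=\frac1T\int_0^Tw(s)e(-xs)\{dN(t)-\hat c_0\,dt\}.
\]
\item[2] Given a threshold $\tau$ and a radius $r$, let $R=\{x:r\leq|x|\leq BT+1,\ |H(x)|>\tau\}$.
\item[3] While $R$ contains a stationary peak of $|H|$, take the highest one $\hat x$, report the frequency $\hat x/T$, and delete $(\hat x-r,\hat x+r)$ from $R$.
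\end{description}
\end{algorithm}

The algorithm never fits or subtracts the sinusoids, so one might expect it to need a wider gap than the best possible estimator. We show that for nearly equal amplitudes it does not. If the Hann window $\sin^2(\pi t/T)$ is replaced by $\sin(\pi t/T)$, the search succeeds at every gap $g/T$ with $g>2$, whatever the phases and the number of frequencies. For $g<2$ every estimator fails. We then determine how the dynamic range that thresholding can tolerate depends on $g$, both near 2 and for large $g$. At $g=4$, no window can raise the value 14.5 to 59.

After relating these results to earlier work, we explain the role of the sine window in section \ref{sec:overview}. Frequency recovery for $g>2$ is treated in section \ref{sec:upper}, the lower bound for $g<2$ in section \ref{sec:lower}, and the dynamic range in section \ref{sec:range}. Section \ref{sec:discuss} concludes, and the proofs are in Appendix \ref{app}.

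\textbf{Contributions to literature.} Periodograms for point processes go back to Bartlett \cite{bartlett}. Shao and Lii \cite{shao} used them to estimate (\ref{eq:rate}) when $g\to\infty$. In discrete time, Eftekhari and Wakin \cite{EW} analyze a windowed peak search like Algorithm \ref{alg} with $g$ growing logarithmically. The value $g=4$ in \cite{CLN} is the smallest for which we know of a guarantee for this search that is uniform in $p$.

More elaborate methods are known to go lower. For total variation minimization, the best published guarantee we know of requires $g\geq2.52$ (Fernandez-Granda \cite{FG}). Moitra \cite{moitra} showed that the matrix pencil method works for all $g>2$ in our units. Neither result needs nearly equal amplitudes. On the other hand, the pencil takes $p$ as an input, and its guaranteed noise tolerance deteriorates polynomially in $p$. Moitra also proved that noisy recovery is impossible for $g<2$, so the value 2 is due to him. His two hard signals have exponentially varying amplitudes and are excluded by the dynamic range condition of \cite{CLN}. Our lower bound shows that no such condition moves the limit.

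Classical window design minimizes the highest sidelobe (Dolph \cite{dolph}) or the sidelobe energy (Slepian and Pollak \cite{SP}). The analysis in \cite{CLN} leads to a different criterion, the sum of the sidelobes over a separated set, for which we know of no earlier sharp asymptotics. For large $g$ we combine the Bernstein--Szeg\H{o} method for weighted Chebyshev problems (see Widom \cite{widom}) with an optimization of the kind that defines graph entropy (K\"orner \cite{korner}). The sine window is the weight in Ingham's inequality \cite{ingham}, whose proof uses a tail sum like (\ref{eq:tails}) below.

\section{Overview of the approach\label{sec:overview}}

Let $x_k=T\nu_k$, and let $b_k=c_ke^{i\pi x_k}$ for $k\geq1$. Write $K(x)=\int w(s)e(-xs)\,ds$. For any bounded $v$ on $[-\frac12,\frac12]$ with transform $V$, define $H^v$ like $H$, with $v$ in place of $w$ but with the same $\hat c_0$. Then
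\begin{equation}\label{eq:decomp}
H^v(x)=\sum_{k=0}^pb_kV(x-x_k)+Z^v(x),\qquad b_0=-\sum_{k=1}^pb_kK(-x_k),
\end{equation}
where $Z^v(x)=\varepsilon^v(x)-\varepsilon^w(0)V(x)$ and $\varepsilon^v(x)=\frac1T\int_0^Tv(s)e(-xs)\,d\{N(t)-\Lambda(t)\}$. We write $Z=Z^w$. The noise is controlled by the following variant of Lemma 2 in \cite{CLN}.

\begin{lem}\label{lem:noise}
For $\gamma\in(0,1)$ put $\ell=\log\{(2+BT)/\gamma\}$ and $n_T=(\bar\Lambda_T\ell/T)^{1/2}+\ell/T$. With probability at least $1-\gamma$,
\[
\sup_{|x|\leq BT+1}|\varepsilon^v(x)|\leq C\|v\|_\infty n_T,
\]
where $C$ is an absolute constant.
\end{lem}

The sine window and its transform are
\begin{equation}\label{eq:sine}
w(s)=\frac\pi2\cos\pi s,\qquad K(x)=-E(x)\cos\pi x,\qquad E(x)=\frac1{4x^2-1}.
\end{equation}
Poisson summation gives
\begin{equation}\label{eq:comb}
\sum_{j\in\mathbb Z}K(x+2j)=\frac\pi4\quad\text{for every }x.
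\end{equation}
Thus an infinite comb of equal coefficients at gap 2 has a flat periodogram. The useful feature of the sine window is that this comb is also the worst case. Indeed $|K|$ touches its decreasing envelope $E$ at every positive integer, and taking $x=1$ and $x=0$ in (\ref{eq:comb}) yields
\begin{equation}\label{eq:tails}
2\sum_{j\geq0}E(2j+1)=\frac\pi4=1-2\sum_{j\geq1}E(2j).
\end{equation}
For unit amplitudes and gap 2, the left side bounds the noiseless periodogram from above at distance at least 1 from the frequencies. The right side bounds it from below at the frequencies. Any increase in the gap separates the two levels.

This is not enough for Algorithm \ref{alg}. A nearly flat periodogram could have a peak almost halfway between two frequencies, and the exclusion step could then miscount. The main task is to rule out such peaks. We do so by showing that the comb is also extremal for a family of combinations of $K$ and $K'$.

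\section{Frequency recovery\label{sec:upper}}

In this section $w$ is the sine window (\ref{eq:sine}). Fix $g>2$, and put $\eta=\min(g-2,\frac16)$, $\delta=\eta/50$ and $a=\max_{k\geq1}|c_k|$. We assume the following.
\begin{description}
\item[A1] $|\nu_k-\nu_{k'}|\geq g/T$ for $0\leq k<k'\leq p$.
\item[A2] $|c_k|\geq(1-\delta)a$ for $1\leq k\leq p$.
\end{description}
The next three lemmas are deterministic. They concern the band $|x|\leq BT+1$, on which we suppose that $|Z|\leq\delta a$ and $|Z'|\leq\delta a$. Write $d(x)=\min_{0\leq k\leq p}|x-x_k|$.

\begin{lem}\label{lem:levels}
We have $|b_0|\leq a$, and $|H(x_k)|\geq(\frac\pi4+3\delta)a$ for $k\geq1$. If $d(x)\geq1$ then $|H(x)|\leq(\frac\pi4+\delta)a$.
\end{lem}

\begin{lem}\label{lem:key}
If $|x|\geq1$, $\frac12\leq d(x)<1$ and $|H(x)|>\frac\pi4a$, then $x$ is not a stationary point of $|H|$.
\end{lem}

Lemma \ref{lem:levels} leaves only a narrow interval for the threshold, so we need an accurate estimate of $a$. The height $H^*=\max|H|$ is too crude, because it depends on the phases. Instead we use the fact that the largest frequency has no neighbour on its right. Let $y$ be the largest point of the band at which $|H(y)|\geq0.55H^*$.

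\begin{lem}\label{lem:pilot}
There is a bounded function $v$, depending only on $g$, such that $\hat a=|H^v(y)|$ satisfies $|\hat a-a|\leq1.2\,\delta a$ whenever $|Z^v(y)|\leq\delta a/10$.
\end{lem}

We can now state the recovery result.

\begin{prop}\label{prop:upper}
For every $g>2$ there is a constant $C_g$ with the following property. Suppose that A1 and A2 hold and that $a\geq C_gn_T$. Run Algorithm \ref{alg} with the sine window, $r=1$ and $\tau=(\frac\pi4+2\delta)\hat a$. Then with probability at least $1-\gamma$ it reports exactly $p$ frequencies, one within $1/(2T)$ of each of $\nu_1,\dots,\nu_p$.
\end{prop}

\begin{rem*}
The procedure is given neither $p$ nor $a$. If $a$ is known we can take $\hat a=a$, and if $p$ is known we can take $\tau=0$ and stop after $p$ selections. In either case Lemma \ref{lem:pilot} is not needed, and $C_g$ may be taken to be an absolute constant divided by $\eta$.
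\end{rem*}

\section{A lower bound for all estimators\label{sec:lower}}

When $g<2$, a long comb can be stretched in one half and compressed in the other with little effect on the arrival rate. In the next result, true and estimated frequencies are listed in increasing order.

\begin{prop}\label{prop:lower}
Fix $0<g<2$ and $B>0$. There is a constant $c>0$ such that for every $T$ and every $p=4M+2\leq BT$ with $M\geq1$ an integer, there are two rates of the form
\[
\lambda(t)=1+\frac1p\sum_{k=1}^{p/2}\cos\{2\pi\nu_k(t-T/2)\},\qquad 0<\nu_k\leq B,
\]
both with frequency gap at least $g/T$, such that every estimator satisfies
\[
\mathbb P\left\{\|\hat\nu-\nu\|_\infty\geq c\,(p/T)^{3/2}\right\}\geq\frac13
\]
under one of them.
\end{prop}

\begin{rem*}
Take $p$ of order $T^{2/5}$. The rates lie between $\frac12$ and $\frac32$, and their common amplitude $1/(2p)$ is much larger than $(\log T/T)^{1/2}$. For $g>2$, Proposition \ref{prop:upper} locates the frequencies of any such rate to within $1/(2T)$. For $g<2$, every estimator can be made to err by order $T^{1/10}/T$, even if it is told $p$, the amplitudes and the phases at time $T/2$.
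\end{rem*}

\section{The largest dynamic range\label{sec:range}}

Now let $w$ be any nonzero integrable function on $[-\frac12,\frac12]$, with transform $K$. Call a set $g$-separated if its points are at least $g$ apart, and define
\[
S_i=\sup\Big\{\sum_{x\in X}|K(x)|:X\text{ is $g$-separated, and }|x|\geq ig/2\text{ on }X\Big\},\qquad i=1,2,
\]
\[
\D(g)=\sup_w\frac{|K(0)|}{S_1+S_2}.
\]
For $g=4$, the tail sums $S_1$ and $S_2$ of \cite{CLN} are upper bounds for ours. The recovery condition (3.5) there therefore requires a dynamic range below $\D(4)$, whichever window is used.

The quantity $\D(g)$ has an exact meaning for step 2 of the algorithm. Consider all noiseless periodograms $|\sum b_kK(x-x_k)|$ with $g$-separated $x_k$ and $1/D\leq|b_k|\leq1$. Say that $\tau$ \emph{isolates} the frequencies if each such periodogram exceeds $\tau$ at every $x_k$, and does not exceed $\tau$ at any point at least $g/2$ away from all of them.

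By the triangle inequality, such a $\tau$ exists if $D(S_1+S_2)<|K(0)|$. Conversely, suppose that one exists. Aligning the phases at a distant point gives $\tau\geq S_1\geq S_2$, and a lone frequency gives $\tau<|K(0)|/D$. Aligning the phases against a weakest frequency then gives $\tau\leq|K(0)|/D-S_2$, so $D(S_1+S_2)\leq|K(0)|$. Hence $\D(g)$ is the critical dynamic range for isolation when the window may be chosen freely.

Define
\[
\omega_n=\frac1\pi\left(\arcsin\frac1n-\arcsin\frac1{n+1}\right),\qquad\kappa=\frac12\prod_{n\geq1}\omega_n^{2\omega_n}\approx0.055.
\]

\begin{prop}\label{prop:range}
i) $\D(g)\leq1$ for $g\leq2$. There is an absolute constant $C$ such that for $2<g\leq\frac94$,
\[
\frac1{1-\frac\pi g\cot\frac\pi g}\leq\D(g)\leq1+C(g-2).
\]
In particular $\D(g)-1$ has exact order $g-2$ as $g\downarrow2$.

ii) $\D(g)\leq2\kappa e^{\pi g/2}$ for all $g$, and $\D(g)=\{\kappa+o(1)\}e^{\pi g/2}$ as $g\to\infty$.
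\end{prop}

\begin{rem*}
By part i), the tolerance in A2 has the largest order that is compatible with isolation. Part ii) gives $\D(4)<59$, while the Hann window gives $\D(4)>15$ by Lemma 1 of \cite{CLN}. We check at the end of the appendix that the full algorithm, and not only its thresholding step, reaches the range $\{\kappa-o(1)\}e^{\pi g/2}$.
\end{rem*}

\section{Discussion\label{sec:discuss}}

For nearly equal amplitudes, the gap $4/T$ in \cite{CLN} can be replaced by $g/T$ for any $g>2$ without changing the peak search, and no method can work with $g<2$. The cost is a smaller dynamic range. For thresholding, we have found the order of this range near $g=2$ and its asymptotic value for large $g$.

We have not settled the case $g=2$. Also, Proposition \ref{prop:range} limits isolation, which is the basis of the guarantee in \cite{CLN}. It leaves open how much further a wide exclusion radius can carry Algorithm \ref{alg} once isolation fails.

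\appendix
\section{Proofs\label{app}}

\subsection*{Proof of Lemma \ref{lem:noise}}
Assume $\|v\|_\infty=1$ and put $v_k(s)=(2s)^kv(s)$, so that $|v_k|\leq1$. If $m$ is the integer nearest to $x$, expanding $e(-(x-m)s)$ in a power series gives
\[
|\varepsilon^v(x)|\leq\sum_{k\geq0}\frac{(\pi/2)^k}{k!}|\varepsilon^{v_k}(m)|.
\]
By Bernstein's inequality for Poisson integrals, applied to real and imaginary parts, $T|\varepsilon^{v_k}(m)|\leq C\{(\Lambda(T)z)^{1/2}+z\}$ with probability at least $1-4e^{-z}$. Take $z=\ell+k+3$ and use a union bound over $k$ and the at most $2BT+4$ values of $m$. \qed

\medskip
In the proofs of Lemmas \ref{lem:levels}--\ref{lem:pilot} we scale so that $a=1$.

\subsection*{Proof of Lemma \ref{lem:levels}}
Since $|E'|>\frac1{20}$ on $[2,\frac{13}6]$, (\ref{eq:tails}) gives for every $k\geq0$
\[
\sum_{l\neq k}|K(x_k-x_l)|\leq2\sum_{j\geq1}E(gj)\leq1-\frac\pi4-2\{E(2)-E(2+\eta)\}\leq1-\frac\pi4-5\delta.
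\]
Taking $k=0$ shows that $|b_0|\leq1$. For $k\geq1$, the bound on $|H(x_k)|$ follows from (\ref{eq:decomp}), $|b_k|\geq1-\delta$ and $|Z|\leq\delta$. If $d(x)\geq1$, the frequencies on each side of $x$ are at distances at least $1,3,5,\dots$, and (\ref{eq:tails}) applies again. \qed

\subsection*{Proof of Lemma \ref{lem:key}}
For $d\in[\frac12,1)$ put $\mu=-\cos\pi d\geq0$, $\sigma=\sin\pi d$ and
\[
F=\mu K+\frac\sigma\pi K'.
\]
By (\ref{eq:comb}) and its derivative,
\begin{equation}\label{eq:Fsum}
\sum_{j\in\mathbb Z}F(d+2j)=\frac{\mu\pi}4.
\end{equation}
We first show that moving a tooth of the comb outwards cannot increase its contribution. Write $E_j=E(d+2j)$ for $j\neq0$.

\begin{lem}\label{lem:tooth}
Put $L_j=F(d+2j)$ for $j\neq0,-1$, and $L_{-1}=F(d-2)-\eta/15$. Then $L_j\geq0.86E_j$ for all $j\neq0$. Moreover $|F(u)|\leq L_j$ if $j\geq1$ and $u\geq d+2j$, if $j\leq-2$ and $u\leq d+2j$, or if $j=-1$ and $u\leq d-2-\eta$.
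\end{lem}

\begin{proof}
Let $G=-E'/\pi$, which is positive and decreasing on $(\frac12,\infty)$, and let $M_\pm=E\pm\mu\sigma G$. Put $u_0=|d+2j|$ and $u=u_0+z$ with $z\geq0$. Substituting $K'/\pi=E\sin\pi u+G\cos\pi u$ gives
\begin{equation}\label{eq:Fform}
\begin{aligned}
F(u)&=M_-(u)\cos\pi z-\sigma^2G(u)\sin\pi z&&(j\geq1,\text{ so }u_0\geq\tfrac52),\\
F(-u)&=M_+(u)\cos\pi z-\sigma^2G(u)\sin\pi z&&(j\leq-1,\text{ so }u_0\geq1).
\end{aligned}
\end{equation}
The ratios
\[
\frac GE=\frac{8u}{\pi(4u^2-1)},\qquad-\frac{G'}G=\frac3u+\frac4{u(4u^2-1)}
\]
are decreasing. The first is below 1 at $u=1$. At $u=\frac52$ they are below $0.27$ and $1.27$ respectively. Let $M$ denote $M_-$ on $[\frac52,\infty)$ or $M_+$ on $[1,\infty)$, as appropriate. Since $\mu\sigma\leq\frac12$,
\[
M\geq G,\qquad M\geq0.86E,\qquad-M'\geq2G.
\]

For $z\leq\frac12$, the right side of (\ref{eq:Fform}) is a difference of two numbers in $[0,M(u)]$. Its modulus is therefore at most $M(u)\leq M(u_0)$. For $z\geq\frac12$ its modulus is at most
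\[
M(u_0+\tfrac12)+G(u_0+\tfrac12)\leq M(u_0).
\]
As $M(u_0)=F(d+2j)$, this proves the lemma for $j\neq-1$.

For $j=-1$ we have $u_0\leq\frac32$, $z\geq\eta$ and $-M_+'\geq\pi G$. The two bounds above then improve by $\eta\pi G(2)$ and $(\frac\pi2-1)G(2)$ respectively. Both exceed $\eta/15$, because $\pi G(2)=16/225$ and $\eta\leq\frac16$. Finally $F(d-2)\geq E_{-1}\geq\frac18$ and $\eta/15\leq\frac1{90}$, so $L_{-1}\geq0.86E_{-1}$.
\end{proof}

We also need the function $W(d)=\sum_{j\geq1}\{E(2j+d)+E(2j-d)\}$. It increases on $[0,1]$ because $E$ is convex on $[1,\infty)$. By (\ref{eq:comb}),
\begin{equation}\label{eq:W}
W(\tfrac34)=\frac{\pi\sqrt2}4-\frac45<0.311,\qquad W(1)=\frac\pi4-\frac13<0.46.
\end{equation}
From $K'(x)=-2\pi\int sw(s)\sin(2\pi xs)\,ds$ we see that $K$ decreases on $[0,1]$ and that $|K'|\leq\pi-2$. Also $K(\frac34)^2=0.32$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
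Suppose that $x$ is stationary, and put $d=d(x)$. By reflection we may assume that the nearest frequency is $x-d$. It is nonzero because $|x|\geq1$, so A2 applies to it. Multiply (\ref{eq:decomp}) by a unimodular constant so that $H(x)=h>\pi/4$. Stationarity then means $\re H'(x)=0$.

Relabel the frequencies as $x-u_j$, with $u_0=d$ and $u_j$ increasing in $j$, and write their coefficients as $\alpha_j+i\beta_j$. Set $\alpha_j=\beta_j=0$ for unused indices. By A1, Lemma \ref{lem:tooth} applies to each $u_j$ with $j\neq0$, and $|K(u_j)|\leq E_j$. Moreover $|\alpha_j|\leq1-\beta_j^2/2$. With $Q=\sum_{j\neq0}E_j\beta_j^2$ we obtain
\[
\mu h=\re\Big\{\mu H(x)+\frac\sigma\pi H'(x)\Big\}\leq\alpha_0F(d)+\sum_{j\neq0}L_j-0.43Q+1.1\delta.
\]
Using (\ref{eq:Fsum}) and $\eta/15>3.3\delta$, this becomes
\begin{equation}\label{eq:contra}
0\leq\mu\Big(h-\frac\pi4\Big)\leq-(1-\alpha_0)F(d)-0.43Q-2.2\delta.
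\end{equation}
Hence $F(d)<0$. For $d\geq\frac34$ we have $G(d)<2E(d)$, so $F(d)=E(d)-\mu\sigma G(d)>0$. Therefore $d<\frac34$, which gives $K(d)^2>0.32$ and $W=W(d)<0.311$.

Taking real parts in (\ref{eq:decomp}) gives $\pi/4<\alpha_0K(d)+W+\delta$, so $\alpha_0>0$. Taking imaginary parts and using the Cauchy--Schwarz inequality gives
\[
|\beta_0|K(d)\leq(WQ)^{1/2}+\delta.
\]
Since $Q\leq W$ and $\delta\leq\frac1{300}$, squaring yields $\beta_0^2\leq Q+2\delta$. By A2,
\[
1-\alpha_0\leq1-\alpha_0^2\leq\beta_0^2+2\delta\leq Q+4\delta.
\]
Finally $-F(d)\leq|K'(d)|/\pi<0.37$. The right side of (\ref{eq:contra}) is thus at most $0.37(Q+4\delta)-0.43Q-2.2\delta<0$, a contradiction.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:pilot}}
If $d=d(x)\leq1$ then $|H(x)|\leq K(d)+W(d)+\delta$. Considering $d\leq\frac34$ and $d\geq\frac34$ separately, (\ref{eq:W}) and Lemma \ref{lem:levels} give $\pi/4\leq H^*\leq1.33$. Hence $0.43<0.55H^*<0.74$. Let $x_*$ be the largest frequency. We have $|H(x_*)|>\pi/4$, while $|H(x)|\leq\pi/8+\delta<0.4$ for $x\geq x_*+1$ by (\ref{eq:tails}). So $0\leq y-x_*<1$, and the $j$-th frequency below $x_*$ is at least $2j$ away from $y$.

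Let $V_0$ be continuous, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. We claim that some $v\in C_c^\infty(-\frac12,\frac12)$ has a transform $V$ with
\[
(1+x^2)|V(x)-V_0(x)|\leq\delta/20\qquad(x\geq0).
\]
Given this, (\ref{eq:decomp}) shows that $H^v(y)$ differs from the coefficient at $x_*$ by at most $\frac\delta{20}\sum_{j\geq0}(1+4j^2)^{-1}+\frac\delta{10}\leq\frac\delta5$. The lemma then follows from A2.

To prove the claim, we show that the functions $(1+x^2)V(x)$ are dense in $C_0[0,\infty)$. Suppose that a finite complex measure $m$ on $[0,\infty)$ annihilates them. Then $\tilde m(s)=\int e(-xs)\,dm(x)$ satisfies $\tilde m''=4\pi^2\tilde m$ on $(-\frac12,\frac12)$ in the sense of distributions, so it is a combination of $e^{\pm2\pi s}$ there. But $\tilde m$ is bounded and continuous on the closed lower half-plane and analytic inside. The identity therefore extends to the half-plane, and boundedness forces $\tilde m=0$. Density follows from the Hahn--Banach theorem. \qed

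\subsection*{Proof of Proposition \ref{prop:upper}}
Apply Lemma \ref{lem:noise} to $w(s)$, $sw(s)$ and $v(s)$, with $\gamma/3$ in place of $\gamma$. If $C_g$ is large enough, the noise hypotheses of Lemmas \ref{lem:levels}--\ref{lem:pilot} all hold with probability at least $1-\gamma$. On this event $(\frac\pi4+\delta)a<\tau<(\frac\pi4+3\delta)a$.

By Lemmas \ref{lem:levels} and \ref{lem:key}, every stationary peak in $R$ lies in one of the intervals $I_k=(x_k-\frac12,x_k+\frac12)$, $k\geq1$. Each $I_k$ contains one, because the maximum of $|H|$ over $[x_k-1,x_k+1]$ exceeds $\tau$ and is not attained at an endpoint. Two points of the same $I_k$ are less than 1 apart, and points of different intervals are more than 1 apart. Step 3 therefore selects exactly one point from each $I_k$. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}
Fix $\Delta$ and $z_0>0$ with $\max(g,1)\leq\Delta-z_0$ and $\Delta+z_0<2$. For $0\leq z\leq z_0$, let $\lambda_z$ have the positive rescaled frequencies
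\[
\Delta(k+1)+z\min(k,2M-k),\qquad0\leq k\leq2M.
\]
Together with their negatives and 0 they are $g$-separated, and they are smaller than $p\leq BT$. They form two arithmetic progressions, with steps $\Delta+z$ and $\Delta-z$, that meet at a point $m$. The outer endpoints $\alpha$ and $\beta$ do not depend on $z$.

The sum of $e(xs)$ over a progression with step $u$ from $x'$ to $x''$, with both endpoints given weight $\frac12$, equals $\{e(x''s)-e(x's)\}\cot(\pi us)/(2i)$. Hence $\lambda_z-\lambda_0=p^{-1}\re U(s)$, where
\begin{align*}
2iU(s)={}&\{e(ms)-e(\alpha s)\}\{\cot\pi(\Delta+z)s-\cot\pi\Delta s\}\\
&+\{e(\beta s)-e(ms)\}\{\cot\pi(\Delta-z)s-\cot\pi\Delta s\}.
\end{align*}
Because $\Delta+z_0<2$, we have $|\sin\pi us|\geq|s|/C$ for $|s|\leq\frac12$ and $|u-\Delta|\leq z_0$. Here and below $C$ depends only on $g$. The differences of cotangents are therefore at most $Cz/|s|$, and $|U(s)|\leq Cz\min(M,1/|s|)$.

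Since $\lambda_0\geq\frac12$, the Kullback--Leibler divergence between the two processes is at most
\[
\int_0^T\frac{(\lambda_z-\lambda_0)^2}{\lambda_0}\,dt\leq\frac{2T}{p^2}\int_{-1/2}^{1/2}|U(s)|^2\,ds\leq\frac{Cz^2T}p.
\]
Take $z=c'(p/T)^{1/2}$, with $c'$ so small that $z\leq z_0$ and, by Pinsker's inequality, the total variation distance is at most $\frac13$. The middle frequencies of the two combs differ by $zM/T\geq zp/(6T)$. Under one of the two rates, any estimator therefore errs by at least half this amount with probability at least $\frac13$. \qed

\subsection*{Proof of Proposition \ref{prop:range}, part i)}
For the sine window, $K(0)=1$ and
\[
S_1+S_2\leq2\sum_{m\geq1}E(mg/2)=1-\frac\pi g\cot\frac\pi g.
\]
This gives the lower bound. Since $\D$ is nondecreasing, the claim for $g\leq2$ will follow from the upper bound.

Let $g=2(1+\epsilon)$ with $0<\epsilon\leq\frac18$, and take any window with $S_1<\infty$. All constants in this proof are absolute. Averaging over shifted progressions gives $\int_{|x|\geq g/2}|K|\leq gS_1$. Moreover $\|K\|_1\leq C\int_{|x|\geq2}|K|$. If this failed, a sequence with $\|K\|_1=1$ would satisfy $|K(x)|\leq e^{\pi|\im x|}$ and have as a limit a nonzero entire function vanishing on $[2,\infty)$. Thus
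\begin{equation}\label{eq:L1}
\|K\|_1\leq CS_1.
\end{equation}
For $\epsilon=0$ the upper bound would follow from the identity $\sum_m(-1)^mK(m)=0$. We perturb its nodes at random so that the odd and the even ones each become $g$-separated.

\emph{Random nodes.} Put $A=70$. Let $J_j=0$ for $0\leq j<A^2$. For $j\geq A^2$, let the $J_j$ be independent, equal to $\phi_j$ with probability $r_j=1-e^{-\epsilon\sqrt j}$ and to 0 otherwise. Choose $\phi_j$ so that
\begin{equation}\label{eq:arg}
\arg\Ex e^{i\pi J_j}=\pi\epsilon+A\epsilon(\sqrt{j+1}-\sqrt j).
\end{equation}
The right side is at most $4\epsilon$. The left side is at least $2r_j\phi_j$ for $\phi_j\leq\frac12$, and $\epsilon/r_j\leq\epsilon+j^{-1/2}<\frac14$. So there is a solution with $\phi_j\leq2\epsilon/r_j<\frac12$. Consequently
\[
\Var J_j\leq\frac{4\epsilon^2}{e^{\epsilon\sqrt j}-1},\qquad\sum_{j<m}\Var J_j\leq\min(8\epsilon\sqrt m,C).
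\]
Since $\Var J_j\leq\frac1{16}$, we also have $|\log\Ex e^{i\pi J_j}-i\pi\Ex J_j|\leq8\Var J_j$.

For $m\geq0$ set $\xi_m=\epsilon m-\sum_{j<m}J_j$ and $\xi_{-m}=-\xi_m$. For $m\geq1$, keep the indices $\pm m$ if $J_m=J_{m+1}=0$. This event is independent of $\xi_m$ and has probability at least $e^{-3\epsilon\sqrt m}$. The nodes $m+\xi_m$ increase with $m$, and those with $m=1,2$ are $g/2$ and $g$. If $m\geq1$ is kept, the node with index $m+2$ lies exactly $g$ further on. Hence the kept odd nodes are admissible for $S_1$, and the kept even nodes are admissible for $S_2$.

Define
\[
\theta_m=\frac{e^{-A\epsilon\sqrt{|m|}}}{|\Ex e^{-i\pi\xi_m}|},\qquad\Phi_m(s)=\theta_m\Ex e(-\xi_ms).
\]
The variance bounds give $\theta_m\leq e^{-6\epsilon\sqrt{|m|}}$, which is at most the probability that $m$ is kept. Therefore
\[
\sum_{m\neq0}\theta_m\Ex|K(m+\xi_m)|\leq S_1+S_2.
\]
Since $\theta_0=1$ and $\xi_0=0$, by (\ref{eq:L1}) it suffices to prove
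\begin{equation}\label{eq:quad}
\Big|\sum_{m\in\mathbb Z}(-1)^m\theta_m\Ex K(m+\xi_m)\Big|\leq C\epsilon\|K\|_1.
\end{equation}

\emph{Two properties of $\Phi_m$.} Summing (\ref{eq:arg}) gives, uniformly in $m$,
\begin{equation}\label{eq:levy}
\Phi_m(\tfrac12)=\exp\{-A\epsilon\sqrt{|m|}\,(1-i\operatorname{sgn}m)\}+\mathcal O(\epsilon)=\Ex e^{imY}+\mathcal O(\epsilon).
\end{equation}
Here $Y=A^2\epsilon^2/\Gamma^2$ with $\Gamma$ standard normal, so $Y$ has the one-sided stable law of index $\frac12$. Secondly,
\begin{equation}\label{eq:smooth}
\|\Phi_m\|_{C^3[-1,1]}\leq C,\qquad\|\Phi_{m+1}-\Phi_m\|_{C^3[-1,1]}\leq C\epsilon.
\end{equation}
To see this, take $m\geq0$; negative $m$ follow by symmetry. The variable $\xi_m$ is a sum of bounded independent terms with bounded total variance, and its mean is $\mathcal O(1+\epsilon\sqrt m)$ by (\ref{eq:arg}). So $\theta_m\Ex(1+|\xi_m|)^3\leq C$. The increment $\xi_{m+1}-\xi_m$ is bounded, is independent of $\xi_m$, and has mean absolute value at most $3\epsilon$. Finally $\theta_{m+1}/\theta_m=1+\mathcal O(\epsilon)$. Differentiating under the expectation now gives (\ref{eq:smooth}).

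\emph{Proof of (\ref{eq:quad}).} The left side is unchanged when $K(x)$ is replaced by $K(-x)$. After a smooth partition of unity, which changes $\|K\|_1$ by at most a constant factor, we may thus assume that $w$ is supported on $[-\frac14,\frac12]$. Note that $w$ may be taken continuous, with $|w|\leq\|K\|_1$.

Let $\chi$ be smooth, equal to 1 on $[-\frac14,\frac12]$ and supported in $(-\frac12,1)$. Put
\[
\psi_m(s)=\chi(s)\frac{\Phi_m(s)-\Phi_m(\frac12)}{1+e(-s)}.
\]
Since $\theta_m\Ex K(m+\xi_m)=\int w(s)e(-ms)\Phi_m(s)\,ds$, summation by parts turns the sum in (\ref{eq:quad}) into
\[
\sum_m(-1)^m\Phi_m(\tfrac12)K(m)+\sum_m(-1)^m\int w(s)e(-ms)\{\psi_m(s)-\psi_{m-1}(s)\}\,ds.
\]
By (\ref{eq:smooth}), $\psi_m-\psi_{m-1}$ has $C^2$ norm $\mathcal O(\epsilon)$, so its transform is at most $C\epsilon/(1+x^2)$. Each integral is the convolution of this transform with $K$, evaluated at $m$. The second sum is therefore $\mathcal O(\epsilon)\|K\|_1$.

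Using $w=w\chi$ in the same way gives $\sum_m|K(m)|\leq C\|K\|_1$. By (\ref{eq:levy}) and Poisson summation, the first sum equals
\[
\Ex\sum_{n\in\mathbb Z}w\Big(\frac12+\frac Y{2\pi}+n\Big)+\mathcal O(\epsilon)\|K\|_1.
\]
The sum over $n$ vanishes when $0\leq Y\leq\pi/2$, and $\mathbb P(Y>\pi/2)\leq A\epsilon$. This proves (\ref{eq:quad}). \qed

\subsection*{Proof of Proposition \ref{prop:range}, part ii)}
Put $\rho=g/2$, $x=\rho u$ and $\mathcal E=\{u\in\mathbb R:|u|\geq1\}$. The map $u=2z/(1+z^2)$ takes the unit disc conformally onto $\mathbb C\setminus\mathcal E$. It sends the uniform distribution on the circle to the harmonic measure
\[
d\omega=\frac{du}{\pi|u|\sqrt{u^2-1}}
\]
on $\mathcal E$, which gives mass $\omega_n$ to each of the cells $\pm[n,n+1)$. Let $\Omega(u)=\omega_n$ on these two cells, so that $\int\log\Omega\,d\omega=\log2\kappa$. Let $Q_n(t)$, $0<t<1$, be the quantile function of $\omega$ conditioned on $[n,n+1)$.

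\begin{lem}\label{lem:entropy}
We have $Q_{n+1}(t)>Q_n(t)+1$. If $f\geq0$ is measurable and $\sum_n\{f(Q_n(t))+f(-Q_n(t))\}\leq1$ for almost every $t$, then $\int\log f\,d\omega\leq\log2\kappa$.
\end{lem}

\begin{proof}
The density of $\omega$ is strictly log-convex on $(1,\infty)$, so the ratio of its values at $u+1$ and $u$ is strictly increasing. This gives the first claim. Integrating the hypothesis over $t$ gives $\int(f/\Omega)\,d\omega\leq1$, and Jensen's inequality gives the second.
\end{proof}

In particular, the points $\pm\rho Q_n(t)$ with $n$ odd are admissible for $S_1$, and those with $n$ even are admissible for $S_2$. All the required inequalities are strict.

\emph{The bound for every $g$.} Scale the window so that $S_1+S_2=1$. Let
\[
q=\sqrt{1-u^2}=\frac{1-z^2}{1+z^2},\qquad\Theta(z)=e^{-\pi\rho q},\qquad k(z)=K(\rho u).
\]
In the disc, $\re q\geq|\im u|$ and $|K(x)|\leq\|w\|_1e^{\pi|\im x|}$. So $k\Theta$ is a bounded analytic function. Its modulus on the circle is $|k|\leq1$. By Jensen's formula and Lemma \ref{lem:entropy},
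\[
\log|K(0)|-\pi\rho\leq\int\log|K(\rho u)|\,d\omega\leq\log2\kappa.
\]

\emph{Removing the factor 2.} Take any sequence of windows scaled in this way, with $\rho\to\infty$. Along a subsequence, $k\to k_0$ and $k\Theta\to\Psi$ weak-$*$ in $L^\infty$ of the circle. Here $\Psi$ is bounded and analytic in the disc, and $K(0)e^{-\pi\rho}\to\Psi(0)$. Since $\Theta\to0$ locally uniformly in the disc, $\Theta^m$ and $k\Theta^{m+1}$ tend weak-$*$ to 0 for $m\geq1$. On the circle, $k(\bar z)=k(z)$ and $\Theta(\bar z)=1/\Theta(z)$. Hence also $\Theta^{-m}\to0$, $k\Theta^{-m-1}\to0$ and $k\Theta^{-1}\to\Psi(\bar z)$.

For an interval $I\subset\mathcal E$ put $m_I=\liminf\sup_{u\in I}|K(\rho u)|$. Let $|\xi|=1$, and let $\varphi\geq0$ be integrable and supported on the part of the circle that maps to $I$. Integrate $k\varphi$ against the nonnegative Fej\'er kernel $\sum_{|m|<n}(1-|m|/n)(\xi\Theta)^m$. Letting $\rho\to\infty$ and then $n\to\infty$ gives
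\[
\Big|\int\{k_0+\xi\Psi(z)+\bar\xi\Psi(\bar z)\}\varphi\Big|\leq m_I\int\varphi.
\]
So the expression in braces has modulus at most $m_I$ almost everywhere above $I$. Comparing $\xi$ with $-\xi$ removes $k_0$. Taking the supremum over a countable dense set of $\xi$ then shows that
\[
f(u):=|\Psi(z)|+|\Psi(\bar z)|\leq m_I\quad\text{for almost every }u\in I.
\]
This holds simultaneously for all $I$ with rational endpoints.

For almost every $t$, the points $\pm Q_n(t)$ avoid the exceptional set. Any finitely many of them have small rational neighbourhoods $I$ within which they can be moved while staying admissible, so $\sum m_I\leq1$. Hence $f$ satisfies the hypothesis of Lemma \ref{lem:entropy}. By Jensen's formula and the inequality of arithmetic and geometric means,
\[
\log|\Psi(0)|\leq\int\log(f/2)\,d\omega\leq\log\kappa.
\]
Thus $\limsup e^{-\pi g/2}\D(g)\leq\kappa$.

\emph{A window that attains the bound.} Fix $\kappa'<\kappa$ and put $\zeta=z^2=(1-q)/(1+q)$. On the circle $|1+\zeta|^2=4/u^2$. Since $\Omega(u)$ is of order $u^{-2}$, the function $\Omega/|1+\zeta|^2$ lies between two positive constants. It is even in $\arg\zeta$ and has countably many discontinuities, so it is Riemann integrable. Its square can therefore be approximated from below by positive even trigonometric polynomials, with convergence of the logarithmic integrals. The Fej\'er--Riesz theorem gives a real polynomial $P$, without zeros in the closed disc, such that $\Psi(\zeta)=(1+\zeta)^2P(\zeta)$ satisfies
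\[
2|\Psi|\leq\Omega\text{ on the circle},\qquad\Psi(0)=\exp\int\log|\Psi|>\kappa'.
\]
This polynomial does not depend on $\rho$. Consider
\[
\mathcal G(u)=e^{\pi\rho q}\Psi(\zeta)+e^{-\pi\rho q}\Psi(1/\zeta).
\]
It is invariant under $q\mapsto-q$, so it is an even meromorphic function of $u\in\mathbb C$, whose only pole is at $u=0$. Let $\Pi$ be its principal part there, and define $K(\rho u)=\mathcal G(u)-\Pi(u)$.

In $|u|<1$ the pole comes from the second term of $\mathcal G$, which is $\mathcal O(e^{-\rho})$ on $|u|=\frac18$. By Cauchy's estimates,
\[
|\Pi(u)|\leq Ce^{-\rho}|u|^{-2}\quad(|u|\geq\tfrac14),\qquad K(0)=e^{\pi\rho}\Psi(0)+o(1).
\]
The function $K$ is real, even, entire of exponential type at most $\pi$, and $\mathcal O(x^{-2})$ on the real line. By the Paley--Wiener theorem it is the transform of a continuous real window supported on $[-\frac12,\frac12]$. On $\mathcal E$ we have $|\mathcal G|\leq2|\Psi|\leq\Omega$, and $\Omega$ is nonincreasing in $|u|$. Hence
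\[
S_1+S_2\leq2\sum_{n\text{ odd}}\omega_n+2\sum_{n\text{ even}}\omega_n+o(1)=1+o(1),
\]
and $\liminf e^{-\pi g/2}\D(g)\geq\kappa'$. \qed

\begin{rem*}
For large $g$, Algorithm \ref{alg} with this window succeeds at dynamic range $\kappa'e^{\pi g/2}$. Keep the scaling of $K$ above, take $a=1$, and first ignore the noise. For some constant $c>0$ we have $|b_k|K(0)\geq S_1+S_2+3c$ for all $k\geq1$, and $H^*=\{1+o(1)\}K(0)$. So $\tau=(S_1+c)H^*/K(0)$ isolates the nonzero frequencies.

Also $K(x)=o(K(0))$ uniformly for $g/8\leq|x|\leq g/2$. The highest peak within $g/2$ of $x_k$ therefore lies within $g/8$ of it. With $r=3g/4$, selecting this peak deletes all points within $g/2$ of $x_k$, and does not delete the highest peak of any other frequency. These comparisons of heights have fixed margins, so by Lemma \ref{lem:noise} they survive the noise when $a\geq C_gn_T$.
\end{rem*}

\end{document}
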